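# The Price of Warm-Start in Hyperparameter Tuning: Exact Stability and a Sharp Inner-Loop Threshold for Overfitting

Claude

*Autonomous unpublished manuscript*

| | Growth factor of $\beta$ in [S] (upper bound) | Exact worst-case growth factor $\Lambda$ | Convex problems with ridge $\nu>0$ |
|---|---|---|---|
| Warm-start | $(1+\alpha_yL)^K+\alpha_x\widetilde L$ | spectral radius of $\begin{pmatrix}1+\alpha_xa&\alpha_xb\\ N_K&q^K\end{pmatrix}$ | $K>K^*$ and small $\alpha_x$: $\beta=O(1/m)$ uniformly in $T$. $K<K^*$: constant gap after $O(\log m)$ steps. |
| Cold-start | $1+\alpha_x\widetilde L$ | $1+\alpha_xa$ | $\beta=O(1/m)$ uniformly in $T$ and $K$ |

*Table 1. Stability $\beta$ and worst-case generalization gap with $m$ validation samples. Here $q=1-\alpha_y\mu$, $\kappa=L/\mu$, $N_k=\kappa(1-q^k)$ and $K^*=\frac{\log(L/(4\nu))}{2\log(1/q)}$.*

| Constant | Value |
|---|---|
| $\widetilde M$ | $M(1+N_D)$ |
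| $a$ | $L(1+N_D)(1+N_K)+M\alpha_y\sum_{j=0}^{D-1}q^{D-1-j}\left[\tau+\sigma N_j+(\sigma+\rho N_j)N_{k(j)}\right]$ |
| $b$ | $L(1+N_D)q^K+M\alpha_y\sum_{j=0}^{D-1}q^{D-1-j}(\sigma+\rho N_j)q^{k(j)}$ |

*Table 2. Constants of the hypergradient estimate, with $\sigma=\min\{\tau,\rho\}$. Iterative differentiation (ITD) has $D=K$ and $k(j)=j$. Approximate implicit differentiation (AID) with $D$ Neumann terms has $k(j)=K$.*

## 1. Outlines

- Section 2 explains the tables and their relation to earlier work.
- Section 3 states the results, and Section 4 proves them.
  - The constructions behind the lower bounds are in 4.1.
  - The hypergradient constants are derived in 4.2.
  - The exact stability constant is established in 4.3.
  - The overfitting time is determined in 4.4.
  - The growth rates of the two strategies are compared in 4.5.
  - The inner-loop threshold for convex problems is proved in 4.6.
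- Sections 5 and 6 discuss the assumptions and the scope.

## 2. Main results

The source note [S] bounds the uniform stability of warm-start and cold-start, and concludes that cold-start generalizes better. The same comparison is the subject of Zhou et al. (2026). It rests on two upper bounds, and the one for warm-start grows at least like $2^{KT}$ when $\alpha_y=1/L$, however small $\alpha_x$ is. We replace these bounds by exact results and prove a separation.

1. **The exact constant.** We find the best constant $B_T$ in $\beta\le B_T/m$, for every $T,K,D$ and all admissible step sizes. The exponential dependence on $K$ disappears (Theorem 3.5). The worst-case generalization gap jumps from zero to the full range of the loss at $T=(1+o(1))\log m/\log\Lambda$ (Theorem 3.6).
2. **A square-root law.** Warm-start reaches this time strictly earlier. With short inner loops, it turns the growth rate $\lambda$ of cold-start into a rate of order $\sqrt\lambda$ (Corollary 3.7).
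3. **A threshold in $K$.** On strongly convex problems with a quadratic inner level, cold-start generalizes for all time. Warm-start with a small outer step does too if $K>K^*$. If $K<K^*$, it can overfit after $O(\log m)$ steps (Theorem 3.9). So reducing $K$, a remedy proposed in [S], can itself cause overfitting.

> **Algorithm 1.** Given a validation set $S=(z_1,\dots,z_m)$, put $f_S=\frac1m\sum_if(\cdot\,;z_i)$. Start at $(x_0,y_0)$. For $t=0,\dots,T-1$:
>
> 1. Take $y_t^0=y_t$ (warm-start) or $y_t^0=y_0$ (cold-start).
> 2. For $k<K$, let $y_t^{k+1}=y_t^k-\alpha_y\nabla_2g(x_t,y_t^k)$. Put $y_{t+1}=y_t^K$.
> 3. Let $J_0=0$. For $j<D$, let $J_{j+1}=(I-\alpha_y\nabla^2_{22}g)J_j-\alpha_y\nabla^2_{21}g$, with derivatives taken at $(x_t,y_t^{k(j)})$.
> 4. Let $H_S(x_t,y_t^0)=\nabla_1f_S(x_t,y_{t+1})+J_D^\top\nabla_2f_S(x_t,y_{t+1})$ and $x_{t+1}=x_t-\alpha_xH_S(x_t,y_t^0)$.
>
> Return $(x_T,y_T)$.

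Stability on validation was introduced by Bao et al. (2021), building on Hardt et al. (2016). The closest lower bounds are those of Wang et al. (2024), which concern stability with a reinitialized inner loop. Ding et al. (2022), Zhang et al. (2024) and Chen et al. (2024) give upper bounds when the inner variable is carried over. Our recursion for the outer and inner distances is of the type used there and in [S]. Zhang & Razaviyayn (2026) bound the smoothness of the unrolled objective uniformly in $K$. Nikolakakis et al. (2023) bound the gap of nonconvex gradient descent from below, for losses that are not Lipschitz.

The idea of encoding the sample in a high-dimensional iterate comes from lower bounds for nonsmooth convex learning (Amir et al., 2021; Schliserman et al., 2024). Theorem 3.9 exploits the bias of short-loop ITD, whose effect on convergence was studied by Ji et al. (2022). Vicol et al. (2022) observed that warm-start leaks outer information into the inner variable. Attia & Koren (2021) proved exponential instability of Nesterov's method on convex losses.

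## 3. The Theoretical Results

The training set is fixed and absorbed into the inner objective $g$. Throughout, $L>\mu>0$, $0<\alpha_y\le1/L$, $\alpha_x>0$, $K,D\ge1$ and $Q=q^K$. Lipschitz conditions in $(x,y)$ refer to the distance $\|x-x'\|+\|y-y'\|$. This is the form that the proofs of [S] use, and it follows from the hypotheses stated there (see Section 5).

**Assumption 3.1.** For every $z$:

a) $f(\cdot\,;z)$ is $M$-Lipschitz.

b) $\nabla_if(\cdot\,;z)$ and $\nabla_ig$ are $L$-Lipschitz for $i=1,2$.

c) $g$ is $C^2$ and $\nabla^2_{22}g\succeq\mu I$.

**Assumption 3.2.** $\nabla^2_{21}g$ is $\tau$-Lipschitz and $\nabla^2_{22}g$ is $\rho$-Lipschitz.

We first separate the effect of the hyperparameter from that of the inner initialization.

**Lemma 3.3.** *Under Assumptions 3.1–3.2, run steps 2–4 from $(x,y)$ and from $(x',y')$. Let $\delta=\|x-x'\|$ and $\zeta=\|y-y'\|$. Then $\|H_S\|\le\widetilde M$, and*
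$$\|y^K-y'^K\|\le N_K\delta+Q\zeta,\qquad \|H_S(x,y)-H_S(x',y')\|\le a\delta+b\zeta .$$

**Definition 3.4.** The stability $\beta$ is the supremum of $|f(x_T,y_T;z)-f(x_T',y_T';z)|$ over all $z$ and all pairs of validation sets that differ in one sample. For a validation distribution $\mathcal D$, let
$$\operatorname{gap}_T(S)=\mathbb E_{z\sim\mathcal D}f(x_T,y_T;z)-f_S(x_T,y_T).$$

For i.i.d. samples, $|\mathbb E\operatorname{gap}_T|\le\beta$ (Bousquet & Elisseeff, 2002). If $0\le f\le s$, $m\ge2$ and $p\ge1$, then $|\operatorname{gap}_T|\le C(\beta p\log m+s\sqrt{p/m})$ with probability at least $1-e^{-p}$, where $C$ is absolute (Bousquet et al., 2020).

Fix $M,\tau,\rho>0$ and $s>M^2/L$. Let $\mathcal P$ be the class of problems $(f,g,\mathcal D,x_0,y_0)$, in any dimension, that satisfy Assumptions 3.1–3.2 and $0\le f\le s$. Put $\iota=1$ for warm-start and $\iota=0$ for cold-start, and define
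$$A=\begin{pmatrix}1+\alpha_xa&\iota\alpha_xb\\ N_K&\iota Q\end{pmatrix},\qquad B_T=2\alpha_xM\widetilde M\,(1,1)\sum_{t=0}^{T-1}A^t\binom10 .$$
Let $\Lambda>1$ be the spectral radius of $A$.

**Theorem 3.5 (Exact stability).** *Under Assumptions 3.1–3.2, for either strategy and either estimator,*
$$\beta\le\frac{B_T}m\le\frac{2\alpha_xM\widetilde M(1+\kappa)}m\cdot\frac{\Lambda^T-1}{\Lambda-1}.$$
*Moreover, $\lim_{m\to\infty}m\sup_{\mathcal P}\beta=B_T$ for every $T\ge1$.*

Instability alone does not imply overfitting. The next theorem shows that $\Lambda$ governs the gap as well.

**Theorem 3.6 (Overfitting time).** *Fix all constants, $\varepsilon\in(0,1)$ and $\gamma<s$.*

*a) If $T\le(1-\varepsilon)\log m/\log\Lambda$, then $|\mathbb E\operatorname{gap}_T|=O(m^{-\varepsilon})$ uniformly over $\mathcal P$.*

*b) For every large enough $m$, some problem in $\mathcal P$ has $\operatorname{gap}_T(S)\ge\gamma$ for every $S$ and every $T\ge(1+\varepsilon)\log m/\log\Lambda$.*

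Write $\lambda_w$ and $\lambda_c$ for the values of $\Lambda-1$ under warm-start and cold-start.

**Corollary 3.7 (Square-root law).** *For all $K$ and $D$,*
$$\lambda_c<\lambda_w\le\alpha_xL_*,\qquad L_*=L(1+\kappa)^2+\frac M\mu(\tau+2\sigma\kappa+\rho\kappa^2).$$
*If $\alpha_y=1/L$ and $\tau\le\rho$, then, up to absolute constant factors,*
$$\lambda_w\asymp\lambda_c+\min\left\{\sqrt{\lambda_c},\ \frac\kappa K\lambda_c\right\}.$$

In the latter setting, $\lambda_w\asymp\sqrt{\lambda_c}$ when $(K/\kappa)^2\le\lambda_c\le1$. Between the two overfitting times, cold-start generalizes on all of $\mathcal P$, while the gap of warm-start can be arbitrarily close to $s$.

On convex problems the difference is larger still.

**Assumption 3.8.** Each $f(\cdot\,;z)$ is jointly convex, $g$ is quadratic, and $\|\nabla^2_{21}g\|\le\mu$.

An example of such a $g$ is a least-squares training loss plus the proximal term $\frac\mu2\|y-x\|^2$ used by Rajeswaran et al. (2019). We take $D=K$, so that ITD and AID coincide. We also allow a ridge term $\frac\nu2\|x\|^2$, which changes step 4 to $x_{t+1}=(1-\alpha_x\nu)x_t-\alpha_xH_S$. The ridge does not depend on $z$, so it cancels in the gap. We still measure $\beta$ on $f$.

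**Theorem 3.9 (Inner-loop threshold).** *Consider problems satisfying Assumptions 3.1 and 3.8. Let $0\le\nu\le L$ and $\alpha_x\le1/(5L)$.*

*a) Cold-start has $\beta\le8M^2\min\{\alpha_xT,1/\nu\}/m$ for all $K$ and $T$.*

*b) Suppose $q^K\le2(1-\varepsilon)\sqrt{\nu/L}$ and $\alpha_x\le\varepsilon(1-q^K)/(40L)$ for some $\varepsilon\in(0,1)$. Then warm-start has $\beta\le16M^2/(\varepsilon\nu m)$ for all $T$.*

*c) Suppose $q^K>2\sqrt{\nu/L}$. Then there is a constant $C$, independent of $m$, such that for every $m$ some problem gives warm-start*
$$\operatorname{gap}_T(S)\ge\frac{M^2}{2L}\quad\text{for every }S\text{ and every }T\ge C\log(2m).$$

The condition in (c) is $K<K^*$. When $\nu=0$ it holds for every $K$. In that case cold-start generalizes whenever $T=o(m)$, while warm-start can fail at $T=O(\log m)$.

## 4. Proofs of Main Theoretical Results

### 4.1. Useful Lemmas

Put $\omega=\iota\alpha_xb/(\Lambda-Q)\ge0$. The characteristic equation of $A$ gives
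$$(1,\omega)A=\Lambda(1,\omega).\tag{1}$$

Fix a smooth even function $\chi$ that equals $1$ on $[0,\frac14]$, equals $0$ on $[\frac12,\infty)$, and is nonincreasing in between. Call a function *tame* if its value, gradient and Hessian are bounded by an absolute constant, independent of the dimension. The function $\chi(\|\cdot\|)$ is tame. If $\varphi$ is tame and $0<r\le1$, then $r^2\varphi(\cdot/r)$ is tame.

The first lemma nearly attains all the inequalities behind Lemma 3.3 at once. Take $\varepsilon_1>0$ so small that $\mu'=(1+\varepsilon_1)\mu$ is below $L'$, where $(M',L',\tau',\rho')=(1-\varepsilon_1)(M,L,\tau,\rho)$. Quantities such as $A'$, $\Lambda'$ and $N'_k$ are computed from these constants with the same step sizes. They converge to the unprimed quantities as $\varepsilon_1\to0$.

**Lemma 4.1 (Amplification).** *For every $d$ there are functions $f_0,g$ of an outer variable $u\in\mathbb R^d$ and an inner variable $y=(\xi,v)\in\mathbb R\times\mathbb R^d$ with the following properties.*

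*a) Assumptions 3.1–3.2 hold, and $f_0$ satisfies them with constants $(1-\varepsilon_1/2)M$ and $(1-\varepsilon_1/2)L$. Also $0\le f_0\le M^2/L$.*

*b) For a unit vector $e$, an outer iteration with loss $f_0$ preserves the form $(u,v,\xi)=(pe,\zeta e,\xi)$. It acts on $(p,\zeta,\xi)$ by a continuous map $F$ that does not depend on $d$ or $e$. Near zero, $F$ equals the linear map $\operatorname{diag}(A',\iota Q')$ up to an error $O(\|(p,\zeta,\xi)\|^2)$.*

*c) For $1<\Lambda_1<\Lambda'$ there are $r_0\in(0,\frac14]$ and $C_1$ such that, for every $t\ge0$, the first coordinate of $F^t(p_0,0,0)$ equals $r_0$ for some $p_0\in(0,C_1\Lambda_1^{-t}]$.*

*Proof.* **(a)** Let $\psi(\xi)=\int_\xi^\infty(M'-L'|t|)_+\,dt$. This function is $M'$-Lipschitz and $L'$-smooth, has $\psi'(0)=-M'$, and takes values in $[0,(1-\varepsilon_1)M^2/L]$. Define the cubic
$$\Phi=\tfrac{\rho'}6\xi^3-\xi\left(\tfrac{\tau'}2\|u\|^2+\sigma'\langle u,v\rangle+\tfrac{\rho'}2\|v\|^2\right).$$
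Its Hessian blocks are linear in $(u,y)$:
$$\nabla^2_{22}\Phi=\begin{pmatrix}\rho'\xi&-(\sigma'u+\rho'v)^\top\\-(\sigma'u+\rho'v)&-\rho'\xi I\end{pmatrix},\qquad \nabla^2_{21}\Phi=-\begin{pmatrix}(\tau'u+\sigma'v)^\top\\ \sigma'\xi I\end{pmatrix}.$$
Their norms are $(\rho'^2\xi^2+\|\sigma'u+\rho'v\|^2)^{1/2}$ and $(\sigma'^2\xi^2+\|\tau'u+\sigma'v\|^2)^{1/2}$. Hence they are $\rho'$-Lipschitz and $\tau'$-Lipschitz, respectively.

Let $\bar\chi(w)=\chi(\|w\|^{\varepsilon_2})$. It equals $1$ near zero and vanishes for $\|w\|\ge2^{-1/\varepsilon_2}$. For $j=1,2,3$, its $j$th derivative is $O(\varepsilon_2\|w\|^{-j})$ in every dimension. Set
$$g=\tfrac{\mu'}2\|y\|^2-L'\langle u,v\rangle+\bar\chi(u,y)\Phi,\qquad f_0=\psi(\xi)-\tfrac{L'}2\bar\chi(u+v)\|u+v\|^2+\tfrac{\varepsilon_1M^2}{2L}.$$
By the product rule, the derivatives of the cutoff add $O(\varepsilon_2)$ to the third derivative of $g$ and to the Hessian of $f_0$. The Hessian of $\bar\chi\Phi$ is $O(2^{-1/\varepsilon_2})$. So are the value and gradient of the middle term of $f_0$. Thus (a) holds for a small $\varepsilon_2$ independent of $d$.

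**(b)** Both functions are invariant when one orthogonal map is applied to $u$ and $v$. The iteration therefore preserves the stated subspace, and there it coincides with the iteration for $d=1$.

For the rest of this proof we drop the primes. Write $O_i=O(\|(p,\zeta,\xi)\|^i)$. An inner loop started at $(\xi,\zeta e)$ has coordinates
$$\zeta^k=N_kp+q^k\zeta+O_2,\qquad \xi^k=q^k\xi+O_2 .$$
Write $J_je=(I_j,n_je)$. Step 3 and the Hessian formulas give $n_j=N_j+O_1$ and
$$I_{j+1}=qI_j+\alpha_y\left[(\tau+\sigma N_j)p+(\sigma+\rho N_j)\zeta^{k(j)}\right]+O_2,\qquad I_0=0.$$
At the end of the loop, $\nabla_uf_0=\nabla_vf_0=-L(p+\zeta^K)e$ and $\partial_\xi f_0=-M+O_1$. Hence
$$\langle H,e\rangle=-L(1+N_D)(p+\zeta^K)-MI_D+O_2=-(ap+b\zeta)+O_2 .$$
This proves (b) for warm-start. For cold-start, begin the inner loop at $\xi=\zeta=0$.

**(c)** Consider the cone $\{p>0,\ 0\le\zeta\le2\kappa p,\ |\xi|\le p\}$ and the functional $V=p+\omega\zeta$. Take a point of the cone with $p\le r_0$, and mark its image by $+$. For small $r_0$, part (b) and (1) give
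$$p^+\ge p,\qquad 0\le\zeta^+\le(1+Q)\kappa p+O(p^2)\le2\kappa p,\qquad |\xi^+|\le p,\qquad V^+\ge\Lambda_1V.$$
So the orbit of $(p_0,0,0)$ satisfies $p_t\ge\Lambda_1^tp_0/(1+2\kappa\omega)$, provided $p_0,\dots,p_{t-1}\le r_0$.

Put $C_1=r_0(1+2\kappa\omega)$. The continuous function $p_0\mapsto\max_{j\le t}p_j$ vanishes at zero and is at least $r_0$ at $C_1\Lambda_1^{-t}$. Choose $p_0$ where it equals $r_0$. Then $p_0\le\dots\le p_t$, so $p_t=r_0$. ∎

For the next lemma, let the sample space be $\{1,\dots,n\}$. Let $\mathbf 1_z$ be the standard basis of $\mathbb R^n$, and let $h_S=\frac1m\sum_i\mathbf 1_{z_i}$ be the histogram of $S$. Let $\mathbb R^d$ have an orthonormal basis $e_S$ indexed by the distinct histograms. Let $P_z$ be the orthogonal projection onto $\operatorname{span}\{e_S:z\notin S\}$.

**Lemma 4.2 (Encoding).** *For $0<c_1\le\frac12$ there is a tame function $\Psi(h,u)$, supported in $\{\|h\|\le1,\|u\|\le1\}$, such that for every $S$:*

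*a) At $(c_1h_S,0)$, we have $\nabla_h\Psi=0$ and $\nabla_u\Psi=\frac{c_1}{4m}e_S$.*

*b) If $c=0$ or $c\ge\frac32c_1$, then $\Psi$ vanishes near $(ch_S,u)$ for every $u$.*

*Proof.* Put $r=c_1/(4m)$ and sum over distinct histograms:
$$\Psi(h,u)=r\sum_{S}\chi(\|h-c_1h_S\|/r)\,\chi(\|u\|/r)\,\langle u,e_S\rangle .$$
The centers $c_1h_S$ are more than $r$ apart, so the tame summands have disjoint supports. This gives tameness and (a).

The vector $ch_S-c_1h_{S'}$ has at most $2m$ nonzero entries, and they sum to $c-c_1$. In case (b), its norm is therefore at least $c_1/(2\sqrt{2m})\ge r$. ∎

### 4.2. Proof of Lemma 3.3

*Proof.* Consider the mixed difference
$$\nabla_2g(x,y)-\nabla_2g(x',y)-\nabla_2g(x,y')+\nabla_2g(x',y').$$
Integrating in either variable bounds its norm by $\sigma\|x-x'\|\|y-y'\|$. Taking limits shows that $\nabla^2_{21}g$ is $\sigma$-Lipschitz in $y$ and that $\nabla^2_{22}g$ is $\sigma$-Lipschitz in $x$.

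An inner step is $q$-Lipschitz in $y$ and $\alpha_yL$-Lipschitz in $x$. By induction,
$$\|y^k-y'^k\|\le Z_k:=N_k\delta+q^k\zeta,\qquad\|J_j\|\le N_j.$$
In particular, $\|H_S\|\le\widetilde M$. Subtracting the two runs gives
$$\|J_{j+1}-J_{j+1}'\|\le q\|J_j-J_j'\|+\alpha_y\left[(\sigma\delta+\rho Z_{k(j)})N_j+\tau\delta+\sigma Z_{k(j)}\right],$$
$$\|H_S(x,y)-H_S(x',y')\|\le L(1+N_D)(\delta+Z_K)+M\|J_D-J_D'\| .$$
Unroll the first inequality and insert it in the second. The coefficients of $\delta$ and $\zeta$ are $a$ and $b$. ∎

### 4.3. Proof of Theorem 3.5

*Proof.* **Upper bound.** For neighboring validation sets, let $\delta_t=\|x_t-x_t'\|$ and $\zeta_t=\|y_t-y_t'\|$. Replacing one sample changes $H_S$ by at most $2\widetilde M/m$. Lemma 3.3 therefore gives, entrywise,
$$\binom{\delta_{t+1}}{\zeta_{t+1}}\le A\binom{\delta_t}{\zeta_t}+\frac{2\alpha_x\widetilde M}m\binom10 .$$
The losses differ by at most $M(\delta_T+\zeta_T)\le B_T/m$.

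Let $(\bar\delta_t,\bar\zeta_t)^\top=\sum_{i<t}A^i(1,0)^\top$. Since $\bar\delta_t$ increases and $N_K=\kappa(1-Q)$, induction gives $\bar\zeta_t\le\kappa\bar\delta_t$. By (1), $\bar\delta_T\le\sum_{i<T}\Lambda^i$. This proves the second inequality.

**Lower bound.** Use Lemma 4.1 with $d=1$, starting at zero. Take three examples, with losses
$$f(\cdot\,;0)=f_0,\qquad f(\cdot\,;\pm)=\psi(\pm(u+v)),$$
and the validation sets $S^\pm=(\pm,0,\dots,0)$.

The hypergradient of the example $\pm$ is Lipschitz in the state and equals $\mp\widetilde M'$ at zero. For fixed $T$, Lemma 4.1(b) and induction give
$$\binom{u_T}{v_T}=\pm\frac{\alpha_x\widetilde M'}m\sum_{t<T}A'^t\binom10+O(m^{-2}).$$
On the test example $+$, the two losses differ by $B_T'/m+O(m^{-2})$. Let $m\to\infty$ and then $\varepsilon_1\to0$. ∎

### 4.4. Proof of Theorem 3.6

*Proof.* Part (a) follows from Theorem 3.5.

For (b), choose $\varepsilon_1$ and $1<\Lambda_1<\Lambda'$ so that $\log\Lambda/\log\Lambda_1<1+\varepsilon$. Choose $\gamma_1\in(\max\{\gamma,M^2/L\},s)$. The constants $R\ge1$ and $\varepsilon_0>0$ below will not depend on $m$.

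Put $c_1=\alpha_x\varepsilon_0\le\frac12$. Let $t_1\ge2$ be minimal with $C_1\Lambda_1^{2-t_1}\le c_1^2/(4m)$, so that
$$t_1=\log m/\log\Lambda_1+O(1).$$
Take $p_0$ from Lemma 4.1(c) for $t_1-2$ steps. Put $b_0=4mp_0/c_1^2\le1$ and $\Delta=c_1/(t_1+1)$.

**The problem.** Let $\mathcal D$ be uniform on $\{1,\dots,n\}$. Let $x=(h,u,\theta,\eta)\in\mathbb R^n\times\mathbb R^d\times\mathbb R\times\mathbb R^d$. Take $g(u,y)$ from Lemma 4.1, and start at zero.

Fix a smooth nondecreasing $\Omega$ on $[0,\infty)$ that equals $p^2/2$ on $[0,3]$ and is eventually constant. Fix a tame nondecreasing $\varphi$ with $\varphi(\theta)=\theta$ on $[0,1]$. The function
$$U_z=\Omega(\|h-\mathbf 1_z\|)-b_0\Psi(h,u)-\frac{\varphi(\theta)}{t_1+1}-\Delta^2\chi\!\left(\tfrac\theta\Delta-t_1\right)\chi(\|u\|)\chi(\|\eta\|)\langle u,\eta\rangle-\Omega\!\left(\tfrac{\|\eta\|}R\right)$$
is tame, say with constant $C_0$. With $\chi_R=\chi(\|\eta\|/R)$, set
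$$f(x,y;z)=\chi_Rf_0(u,y)+(1-\chi_R)\gamma_1\frac{\|P_z\eta\|^2}{\|\eta\|^2}+\varepsilon_0(U_z+C_0).\tag{2}$$
Then $0\le f\le\gamma_1+2C_0\varepsilon_0$. The Lipschitz and smoothness constants of $f$ exceed those of $f_0$ by $O(1/R+\varepsilon_0)$. For large $R$ and small $\varepsilon_0$, the problem lies in $\mathcal P$.

**The trajectory.** Since $g$ does not involve $h,\theta,\eta$, these variables take ordinary gradient steps. The following statements hold by induction on $t$.

1. We have $h_t=c_th_S$, where $c_0=0$ and $c_{t+1}=(1-c_1)c_t+c_1$. For $t\ge2$, $c_t\ge\frac32c_1$. By Lemma 4.2, $\Psi$ acts only at $t=1$, and only on $u$.
2. We have $\theta_t=t\Delta$ for $t\le t_1+1$, and $\theta_t$ never decreases. So the fourth term of $U_z$ acts only at $t=t_1$. Until then $\eta=0$, so this term acts only on $\eta$.
3. Zero is a fixed point of $F$, so $u_2=p_0e_S$ and $y_2=0$. The pair $(u,y)$ then follows $F$, and $u_{t_1}=r_0e_S$.
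4. Consequently $\eta_{t_1+1}=c_1\Delta^2r_0e_S$.

On the ray through $e_S$, the middle term of (2) and its gradient vanish for every $z\in S$. The first term can only push $\eta$ outward, because $f_0\ge0$. The last term of $U_z$ also pushes it outward, and multiplies it by $1+c_1/R^2$ while $\|\eta\|\le R$.

Thus $\eta$ stays on this ray, and $\|\eta_T\|\ge R$ for all $T\ge t_1+O(\log t_1)$. For large $m$, this includes every $T$ in the statement. At these times,
$$f(x_T,y_T;z)=\gamma_1\mathbb 1[z\notin S]+\varepsilon_0(U_z+C_0).$$
The gap is therefore at least $\gamma_1(1-m/n)-2C_0\varepsilon_0$. This exceeds $\gamma$ when $\varepsilon_0$ and $m/n$ are small. ∎

### 4.5. Proof of Corollary 3.7

*Proof.* We have $\lambda_c=\alpha_xa$ and
$$(\lambda_w-\lambda_c)(\lambda_w+1-Q)=\alpha_xbN_K>0.\tag{3}$$
Hence $\lambda_c<\lambda_w\le\alpha_x(a+\kappa b)$. Using $N_k+\kappa q^k=\kappa$, $N_j\le\kappa$ and $\alpha_y\sum_iq^i\le1/\mu$, we get $a+\kappa b\le L_*$.

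Next we show that $bN_K\le2a$. For AID this holds term by term. For ITD, since $q^{K-1-j}\ge q^{K-1}$, it suffices to prove
$$N_K\sum_{j<K}(\sigma+\rho N_j)\le2\sum_{j<K}(\tau+2\sigma N_j+\rho N_j^2).$$
The sequence $N_j$ is concave, with $N_0=0$ and $N_1\le1$. Thus $N_K\le1+N_j+N_{K-1-j}$, which handles the $\sigma$ term. The $\rho$ term vanishes if $K=1$. If $K\ge2$, concavity gives $\sum_{j<K}N_j\ge(K-1)N_K/2$. By Cauchy–Schwarz,
$$\sum_{j<K}N_j^2\ge\frac{(\sum_{j<K}N_j)^2}{K-1}\ge\frac{N_K}2\sum_{j<K}N_j ,$$
which handles the $\rho$ term.

Now (3) gives
$$\lambda_w-\lambda_c\le\min\left\{\sqrt{2\lambda_c},\ \frac{2\lambda_c}{1-Q}\right\}.$$
For $\alpha_y=1/L$ we have $1-Q\asymp\min\{1,K/\kappa\}$. This proves the upper estimate. It also settles the case $K\ge\kappa/2$, where both sides of the claim are of order $\lambda_c$.

Let $K<\kappa/2$ and $\tau\le\rho$. Then $Q\ge\frac12$, $N_K\ge1$ and $\tau+\sigma N_j\le\sigma+\rho N_j$. Table 2 gives $a\le4bN_K$. By (3), $\lambda_w(\lambda_w+K/\kappa)\ge\lambda_c/4$. Together with $\lambda_w>\lambda_c$, this is the lower estimate. ∎

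### 4.6. Proof of Theorem 3.9

*Proof.* Put $J=-(\nabla^2_{22}g)^{-1}\nabla^2_{21}g$ and $E=(I-\alpha_y\nabla^2_{22}g)^K$. Then $\|J\|\le1$, $0\preceq E\preceq QI$ and $J_K=(I-E)J$. Replacing one sample changes $H_S$ by at most $r=4M/m$.

For neighboring runs, write $X_t=x_t-x_t'$ and $Y_t=y_t-y_t'$, with norms $\delta_t$ and $\zeta_t$. An inner step is now $\alpha_y\mu$-Lipschitz in $x$, so $\zeta_{t+1}\le Q\zeta_t+(1-Q)\delta_t$. Hence the final losses differ by at most
$$2M\max_{t\le T}\delta_t.\tag{4}$$

**(a)** Cold-start is gradient descent on a convex $4L$-smooth function plus the ridge. As in Hardt et al. (2016), each step is $(1-\alpha_x\nu)$-Lipschitz. Thus $\delta_t\le r\min\{\alpha_xt,1/\nu\}$, and (4) applies.

**(b)** Let
$$(\Gamma^x,\Gamma^y)=\nabla f_S(x_t,y_{t+1})-\nabla f_S(x_t',y_{t+1}'),\qquad G=\max\{\|\Gamma^x\|,\|\Gamma^y\|\}.$$
For points $w,w'$, the convex function $f_S-\langle\nabla f_S(w),\cdot\rangle$ is minimized at $w$. Taking a gradient step from $w'$ in block $i$ shows that
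$$f_S(w')-f_S(w)-\langle\nabla f_S(w),w'-w\rangle\ge\tfrac1{2L}\|\nabla_if_S(w')-\nabla_if_S(w)\|^2 .$$
Adding the same inequality with $w$ and $w'$ exchanged yields
$$\langle\Gamma^x,X_t\rangle+\langle\Gamma^y,Y_{t+1}\rangle\ge G^2/L.\tag{5}$$

We have $X_{t+1}=X_t-\alpha_xU_t$, where $U_t$ is within distance $r$ of $\nu X_t+\Gamma^x+J_K^\top\Gamma^y$. Put $W=\nu\delta_t^2+G^2/L$. By Cauchy–Schwarz and $\nu\le L$,
$$\|U_t\|^2\le10LW+2r^2.\tag{6}$$

Define the tracking error $Z_t=Y_{t+1}-JX_t$. Since $Y_{t+1}=EY_t+J_KX_t$, it satisfies $Z_0=0$ and $Z_{t+1}=E(Z_t+\alpha_xJU_t)$. Therefore
$$\|Z_{t+1}\|^2\le Q\|Z_t\|^2+\frac{\alpha_x^2}{1-Q}\|U_t\|^2.\tag{7}$$

Use (5) and the identity $J_KX_t=Y_{t+1}-Z_t-EJX_t$ to get
$$\langle X_t,U_t\rangle\ge W-QG\delta_t-G\|Z_t\|-r\delta_t .$$
The hypothesis on $Q$ gives $QG\delta_t\le(1-\varepsilon)W$. Young's inequality on the last two terms then yields
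$$2\langle X_t,U_t\rangle\ge\varepsilon W-\frac L\varepsilon\|Z_t\|^2-\frac{r^2}{\varepsilon\nu}.\tag{8}$$

Let $V_t=\delta_t^2+c\|Z_t\|^2$ with $c=\frac{2\alpha_xL}{\varepsilon(1-Q)}$. The step-size condition gives $\alpha_x^2\left(1+\frac c{1-Q}\right)\le\frac{\alpha_x\varepsilon}{20L}$. Expanding $\delta_{t+1}^2$ and using (6)–(8), we obtain
$$V_{t+1}\le\delta_t^2-\frac{\alpha_x\varepsilon}2W+\frac{1+Q}2c\|Z_t\|^2+\frac{2\alpha_xr^2}{\varepsilon\nu}\le\left(1-\frac{\alpha_x\varepsilon\nu}2\right)V_t+\frac{2\alpha_xr^2}{\varepsilon\nu}.$$
Since $V_0=0$, it follows that $\delta_t\le2r/(\varepsilon\nu)$ for all $t$. Now apply (4).

**(c)** The hypothesis is $\nu<LQ^2/4$. Choose $\varepsilon_1\in(0,\frac1{10}]$, $k_0\in(\frac12,1)$ and a small $\varepsilon_0>0$ such that
$$\tfrac12L'Q^2\left(k_0-\tfrac12\right)>\nu+\varepsilon_0,\tag{9}$$
where $(M',L')=(1-\varepsilon_1)(M,L)$.

Let $\operatorname{Hub}(w)$ equal $L'\|w\|^2/2$ for $\|w\|\le M/L$, and $M'\|w\|-M'M/(2L)$ otherwise. Let $\operatorname{Hub}_1$ be the Huber function with curvature $1$ and maximal slope $3$. Take $n=10m$, the uniform distribution, $x=(h,u)$ and $y\in\mathbb R^d$, and start at zero. With $\Psi$ from Lemma 4.2 for $c_1=\alpha_x\varepsilon_0$, set $g=\frac\mu2\|y-u\|^2$ and
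$$f=\operatorname{Hub}\!\left(y-(1-\tfrac Q2)u\right)+\tfrac Q2\operatorname{Hub}(P_zu)+\varepsilon_0\left[\operatorname{Hub}_1(h-\mathbf 1_z)+\operatorname{Hub}_1(u)-b_0\Psi(h,u)\right].$$

On the support of $\Psi$, the two Huber terms in the bracket together have identity Hessian. So $f$ is convex for a small absolute constant $b_0>0$. Its Lipschitz and smoothness constants are $M'+O(\varepsilon_0)$ and $L'+O(\varepsilon_0)$. Hence Assumptions 3.1 and 3.8 hold for small $\varepsilon_0$.

As in Section 4.4, $h_t=c_th_S$, now with $c_{t+1}=(1-\alpha_x(\nu+\varepsilon_0))c_t+c_1$. Again $\frac32c_1\le c_t\le1$ for $t\ge2$. Thus $\Psi$ acts only at $t=1$, giving $u_2=\frac{b_0c_1^2}{4m}e_S$ and $y_2=0$.

On the line through $e_S$, the term $\operatorname{Hub}(P_zu)$ has zero gradient for every $z\in S$. For $t\ge2$, therefore, $(u_t,y_t)=(p_te_S,\zeta_te_S)$ evolves by
$$p^+=(1-\alpha_x\nu)p-\alpha_x\varepsilon_0[p]_3+\frac{\alpha_xQ}2\left[L'Q\left(\zeta-\frac p2\right)\right]_{M'},\qquad \zeta^+=Q\zeta+(1-Q)p ,$$
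where $[\cdot]_c$ denotes clipping to $[-c,c]$.

This map is nondecreasing in both coordinates, and the slope of $p^+$ in $p$ is at least $\frac12$. In particular, $p_3$ and $\zeta_3$ are both at least a positive constant times $1/m$.

Put $\bar p=2M/(LQ)$. At the point $p\,(1,k_0)$ with $0<p\le\bar p$, the last clipping is inactive. By (9) and $k_0<1$, the image of this point is at least $(1+\lambda)p\,(1,k_0)$ entrywise, for some $\lambda>0$ independent of $p$ and $m$. By monotonicity, a state above $p\,(1,k_0)$ is mapped above $\min\{(1+\lambda)p,\bar p\}\,(1,k_0)$. Hence $p_T\ge\bar p$ for all $T\ge C\log(2m)$.

Only two terms of $f$ depend on $z$. The term in $h$ contributes $\varepsilon_0c_T(\|h_S\|^2-1/n)\ge0$ to the gap. The other contributes at least
$$\left(1-\frac mn\right)\frac Q2\operatorname{Hub}(\bar pe_S)=\frac9{10}\left(1-\frac Q4\right)\frac{M'M}L\ge\frac{M^2}{2L}.\qquad∎$$

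## 5. Discussion of the Assumptions

**Choice of norm.** The hypotheses of [S] are stated in the joint Euclidean norm. They imply ours, so our upper bounds apply there unchanged. Conversely, if $L>2\mu$, our hypotheses with $M,L,\tau,\rho$ halved imply those of [S]. Halving divides $a$ and $bN_K$ by at most $16$, and so by (3) it divides $\Lambda-1$ by at most $16$. For the Euclidean class, the growth rate is thus determined within a factor of $16$.

**The constant in [S].** Equation (2) of [S] contains the denominator $\sqrt{1-2\alpha_yL\mu/(L+\mu)}$, whereas its derivation produces one minus this quantity. In Table 1, $\widetilde L$ denotes the derived version.

**Bounded losses.** An $L$-smooth function with values in $[0,s]$ is automatically $\sqrt{Ls}$-Lipschitz. The condition $s>M^2/L$ therefore excludes only the case in which Assumption 3.1(a) is redundant.

**Normalized coupling.** Any quadratic $g$ satisfying Assumption 3.1 has $\|\nabla^2_{21}g\|\le\mu$ in the variable $\tilde x=\kappa x$. So Theorem 3.9(a) and (b) cover all such $g$, with $(\alpha_x,\nu)$ replaced by $(\kappa^2\alpha_x,\nu/\kappa^2)$. Sharpness of $K^*$ is claimed for the normalized class.

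## 6. Discussion on the Scope of the Results

The stability lower bound uses only three variables. The overfitting examples use dimension exponential in $m$, and they describe the worst case. Theorem 3.9 does not settle the boundary $K=K^*$, or outer steps larger than those allowed in part (b).

If step 4 uses one uniformly drawn validation sample, the recursion in Section 4.3 holds in expectation. The bound $B_T/m$ then holds for stability in expectation, which removes the exponential dependence on $K$ from the stochastic bound of [S] as well. The logarithmic overfitting time does not carry over, because a given sample is drawn with probability at most $T/m$.

## References

[S] Untitled technical note on the uniform stability of warm-start and cold-start ITD and AID (the source paper), Table 1 and Theorems 3.8–3.9.

Amir, I., Koren, T., and Livni, R. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

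Attia, A. and Koren, T. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

Bao, F., Wu, G., Li, C., Zhu, J., and Zhang, B. Stability and generalization of bilevel programming in hyperparameter optimization. *NeurIPS*, 2021.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2:499–526, 2002.

Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

Chen, C., Shen, L., Xu, Z., Liu, W., Luo, Z.-Q., and Zhao, P. Exploring the generalization capabilities of AID-based bi-level optimization. arXiv:2411.16081, 2024.

Ding, M., Lei, M., Lei, Y., Wang, D., and Xu, J. On stability and generalization of bilevel optimization problem. arXiv:2210.01063, 2022.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Ji, K., Liu, M., Liang, Y., and Ying, L. Will bilevel optimizers benefit from loops. *NeurIPS*, 2022.

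Nikolakakis, K. E., Karbasi, A., and Kalogerias, D. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv:2305.02247, 2023.

Rajeswaran, A., Finn, C., Kakade, S., and Levine, S. Meta-learning with implicit gradients. *NeurIPS*, 2019.

Schliserman, M., Sherman, U., and Koren, T. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

Vicol, P., Lorraine, J., Pedregosa, F., Duvenaud, D., and Grosse, R. On implicit bias in overparameterized bilevel optimization. *ICML*, 2022.

Wang, R., Zheng, C., Wu, G., Min, X., Zhang, X., Zhou, J., and Li, C. Lower bounds of uniform stability in gradient-based bilevel algorithms for hyperparameter optimization. *NeurIPS*, 2024.

Zhang, X., Chen, H., Gu, B., Gong, T., and Zheng, F. Fine-grained analysis of stability and generalization for stochastic bilevel optimization. *IJCAI*, 2024.

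Zhang, Y. and Razaviyayn, M. Finite-inner-loop analysis for bilevel optimization. arXiv:2612.06854, 2026.

Zhou, Y., Shu, J., Tan, C., Ye, H., Wang, Q., Liu, J., Meng, D., Tsang, I., and Dai, G. Warm-start or cold-start? A comparison of generalizability in gradient-based hyperparameter tuning. 2026.
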